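# Stability of Entropic Gromov–Wasserstein Alignment at Every Regularization Level Under the Graphon Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer between networks with no node correspondence can be based on an entropic Gromov–Wasserstein (EGW) alignment computed from noisy estimates. The objective is nonconvex, and existing stability bounds for its minimizer rest on conditions known to hold only under strong regularization. We prove stability for every regularization parameter $\epsilon>0$, with no smoothness assumption and no restriction on the size of the perturbation. For every pair of graphons, the set of optimal alignments is Hölder stable in operator norm. For an open and dense set of pairs, the alignment is unique and Lipschitz stable. For networks of sizes $n_s\ge n_t$ drawn from such a pair, this improves the bound stated for the GTrans method by a factor of order $\sqrt{n_sn_t}$. Lipschitz stability holds for all pairs when $\epsilon>1/2$ and fails for some pair at each $\epsilon<1/2$, and there is no universal Hölder exponent. Finally, under the same generic condition, aligning the raw adjacency matrices recovers the oracle alignment at the minimax rate $n_t^{-1/2}$.

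## 1 Introduction

The connection probabilities of a small target network are hard to estimate, and a larger related source network can help. The GTrans method [1] estimates the probability matrices $P_s,P_t$ of the two networks, aligns the estimates by Gromov–Wasserstein transport [13, 17], and carries the source estimate along the alignment. Its central theoretical question is whether the estimated alignment $\hat\pi$ is close to the oracle alignment $\pi^*$ of $P_s$ and $P_t$.

**The existing guarantee.** Theorem 4.1 of [1] assumes
$$\|\pi^*\|_\infty\le \frac{\epsilon}{C_1\|P_s\otimes P_t\|_{\rm op}}\qquad\text{for some } C_1>2, \tag{1}$$
and that the entrywise errors of $\hat P_s,\hat P_t$ are below a cutoff. It asserts that
$$\|\hat\pi-\pi^*\|_F\le C_2\,\mathsf{err},\qquad \mathsf{err}:=\frac{\|\hat P_s\otimes\hat P_t-P_s\otimes P_t\|_{\rm op}}{\|P_s\otimes P_t\|_{\rm op}}. \tag{2}$$

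**Motivating example.** Take two networks of edge density $1/2$. Since $\|\pi^*\|_\infty\ge 1/(n_sn_t)$, condition (1) forces $\epsilon>1/2$, whereas the experiments of [1] favor $\epsilon=0.01$. Moreover, at fixed $\epsilon$ both alignments have Frobenius norm of order $(n_sn_t)^{-1/2}$. So (2) improves on the triangle inequality only when $\mathsf{err}$ is that small.

**Stability of EGW.** Zhang et al. [19] developed a duality theory for Euclidean costs. Rioux, Goldfeld and Kato [15] used it to prove convexity and uniqueness for large $\epsilon$, and [16] extends the duality to arbitrary finite spaces. The closest recent work is by Li and Chen [11]. They prove Hölder stability under perturbation of the marginals, assuming a *curvature domination* condition that they verify for large $\epsilon$. We show that Hölder stability under perturbation of the graphons needs no such condition. We also show that their condition holds generically at every $\epsilon$.

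Our contributions are the following.

1. For every $\epsilon>0$, we prove Hölder stability for all graphon pairs and Lipschitz stability for an open dense set of pairs (Theorem 4.1). On that set, (2) holds with an extra factor $(n_sn_t)^{-1/2}$, without (1) and without a cutoff (Corollary 4.2).
2. We show that exceptional pairs exist and that their Hölder exponents can be arbitrarily small. We also show that (2) is false for global minimizers under the hypotheses stated in [1] (Theorem 4.3). Corollary 4.2 includes a corrected and sharper version.
3. We determine the minimax rate for estimating $\pi^*$, jointly in $n_t$ and $\epsilon$, over pairs whose margin (Section 3.2) is of order $\epsilon$ (Theorem 4.4).

## 2 Preliminary

Norms and inner products of functions refer to Lebesgue measure, and $(a\oplus b)(x,y)=a(x)+b(y)$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

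### 2.1 Graphons

A graphon is a symmetric measurable map $[0,1]^2\to[0,1]$. All probability matrices and their estimates are symmetric with entries in $[0,1]$. We identify such a matrix with its step graphon on intervals of equal length.

The cut norm is $\|g\|_\square=\sup_{A,B}|\int_{A\times B}g|$. For symmetric $g$ with $|g|\le1$, the operator norm on $L^2$ satisfies
$$\|g\|_{\rm op}^4\le4\|g\|_\square. \tag{3}$$
Indeed, the sum of the fourth powers of the eigenvalues obeys this bound [12, Lemma 8.12].

### 2.2 Entropic Gromov–Wasserstein Alignment

Let $\Pi$ be the set of probability densities $\rho$ on $[0,1]^2$ with uniform marginals and finite entropy $H(\rho)=\int\rho\log\rho$. For a pair of graphons $f=(f_s,f_t)$, the EGW objective is
$$\frac12\int\big(f_s(x,x')-f_t(y,y')\big)^2\rho(x,y)\rho(x',y')+\epsilon H(\rho).$$
The factor $1/2$ follows the proof in [1]; omitting it only rescales $\epsilon$. Up to an additive constant, the objective equals
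$$F_f(\rho)=\epsilon H(\rho)-\langle\rho,K_f\rho\rangle,\qquad (K_f\rho)(x,y)=\int f_s(x,x')f_t(y,y')\rho(x',y')\,dx'dy'.$$
Let $S(f)$ be its set of global minimizers, which is nonempty by Lemma B.2.

For step graphons, averaging $\rho$ over blocks preserves the quadratic term and strictly lowers $H$, unless $\rho$ is already constant on blocks. The matrix problem is therefore a special case, with $\rho=n_sn_t\pi_{ij}$ on block $(i,j)$ and
$$\|\hat\rho-\rho\|_2=\sqrt{n_sn_t}\,\|\hat\pi-\pi\|_F,\qquad \|K_f\|_{\rm op}=\frac{\|P_s\otimes P_t\|_{\rm op}}{n_sn_t}. \tag{4}$$
The same scaling applies to differences of such operators.

## 3 Stability of the Alignment

### 3.1 Problem Setup

We compare $S(f)$ with $S(\hat f)$ for an arbitrary second pair $\hat f$. The perturbation is measured by
$$\Delta=\Delta(f,\hat f):=\|K_{\hat f}-K_f\|_{\rm op}\le\|\hat f_s-f_s\|_{\rm op}+\|\hat f_t-f_t\|_{\rm op}.$$
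By (3), $\Delta$ is small whenever the pairs are close in cut norm.

We say that $(P_s,P_t)$ is *sampled from $f$* if $P_{a,ij}=f_a(u_{a,i},u_{a,j})$ for $a\in\{s,t\}$, with independent uniform latent positions. Throughout, $n_s\ge n_t$. Given $(P_s,P_t)$, the adjacency matrices $A_s,A_t$ are independent and symmetric, with zero diagonal and independent $\mathrm{Ber}(P_{a,ij})$ entries above the diagonal.

### 3.2 The Margin

Let $\rho^*\in S(f)$. The *margin* $\kappa(f)$ is the largest $\kappa\in[0,\epsilon]$ such that
$$F_f(\sigma)-F_f(\rho^*)\ge\kappa\,\mathrm{KL}(\sigma\mid\rho^*)\qquad\text{for all }\sigma\in\Pi.$$
It is zero if there are several minimizers, so the choice of $\rho^*$ is immaterial. We call $f$ *regular* if $\kappa(f)>0$. By identity (8) below, this is the entropic case of the curvature domination condition of [11, Assumption 2.7].

Let $L_0^p$ be the subspace of $L^p([0,1]^2)$ on which both marginals vanish. We call $\rho^*$ *nondegenerate* if
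$$2\langle u,K_fu\rangle<\epsilon\int u^2/\rho^*\qquad\text{for all nonzero }u\in L^2_0.$$

## 4 Theoretical Properties

Our main result covers every regularization level and every pair of graphons.

**Theorem 4.1.** *Fix $\epsilon>0$.*

*(a) For every pair $f$ there are $C<\infty$ and $\theta\in(0,1]$, depending only on $(f,\epsilon)$, such that for every pair $\hat f$ and every $\hat\rho\in S(\hat f)$,*
$$\min_{\rho^*\in S(f)}\|\hat\rho-\rho^*\|_2\le C\Delta^\theta.$$

*(b) If $\kappa=\kappa(f)>0$, then $S(f)=\{\rho^*\}$, and for every $\hat f$ and every $\hat\rho\in S(\hat f)$,*
$$\|\hat\rho-\rho^*\|_2\le\frac{4e^{3/\epsilon}}{\kappa}\,\Delta,\qquad \mathrm{KL}(\hat\rho\mid\rho^*)\le\frac8{\kappa^2}\big(\|\hat f_s-f_s\|_2+\|\hat f_t-f_t\|_2\big)^2.$$

*(c) A pair is regular if and only if its minimizer is unique and nondegenerate. The margin is lower semicontinuous in cut norm, and $\kappa(f)\ge\epsilon-1/2$.*

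*(d) The set of regular pairs is open and dense, both in cut norm and in $L^1$.*

The main work is in (a) and (d). For (a), we reduce the problem to a finite-dimensional analytic one and apply the Łojasiewicz inequality. This strategy goes back to Simon; see [6] for its use with mean-field free energies. Our auxiliary variable is modeled on the dualities of [19, 16].

For (d), we use the familiar link between uniqueness and differentiability of a value function (see [4] for mean-field control). The usual argument adds an arbitrary linear cost, which perturbations of the graphons do not directly supply. We instead add a grid of node types of small total mass to the source. The derivatives of the optimal value in their masses then determine the entire alignment.

We next return to matrices.

**Corollary 4.2.** *Let $P_s,P_t\neq0$, let $\kappa=\kappa(P_s,P_t)$, and let $\hat\pi$ be any minimizer for $(\hat P_s,\hat P_t)$.*

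*(a) If $\kappa>0$, then*
$$\|\hat\pi-\pi^*\|_F\le\frac{4e^{3/\epsilon}}{\kappa}\cdot\frac{\mathsf{err}}{\sqrt{n_sn_t}}.$$
*If $(P_s,P_t)$ is sampled from a regular pair $f$, then $\kappa\ge\kappa(f)/2$ with probability tending to one as $n_t\to\infty$.*

*(b) If $\pi^*$ is unique and satisfies (1), then $\kappa>0$. Moreover, there is $\delta_0=\delta_0(\epsilon,\kappa,C_1)>0$ such that $\|\hat P_s-P_s\|_\infty+\|\hat P_t-P_t\|_\infty\le\delta_0$ implies*
$$\|\hat\pi-\pi^*\|_F\le\frac{8}{C_1-2}\,\|\pi^*\|_F\,\mathsf{err}.$$

The cutoff in [1] has the form $c(C_1)\epsilon^2/\|P_s\otimes P_t\|_{\rm op}$. Part (a) of the next theorem shows that such a cutoff cannot suffice. Parts (b) and (c) show that Theorem 4.1(a) does not hold with $\theta=1$, or with any other fixed exponent.

**Theorem 4.3.**

*(a) For every $C_1>2$ there are a matrix $P$ and constants $\epsilon_0,c>0$ with the following property. For $\eta\in(0,1/2)$, put $\epsilon=(1+\eta)\epsilon_0$, $P_s=P_t=\hat P_t=P$ and $\hat P_s=(1+2\eta)P$. Then $\pi^*$ is unique and satisfies (1), and $\mathsf{err}=2\eta$, but every minimizer $\hat\pi$ has $\|\hat\pi-\pi^*\|_F\ge c$.*

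*(b) For every $\epsilon<1/2$ there is a pair of step graphons with a unique minimizer for which the bound of Theorem 4.1(a) fails for every $\theta>1/2$.*

*(c) For every integer $k\ge2$ and all sufficiently small $\epsilon$, there is such a pair for which it fails for every $\theta>1/(2k-2)$.*

The argument of [1] misses example (a) because its localization step uses convexity of the perturbed objective, which (1) does not provide. Our examples adapt two phenomena from statistical mechanics: the first-order transition of the Curie–Weiss–Potts model [8], and the higher-order critical points of Ellis and Newman [7].

Our last result concerns the observed graphs.

**Theorem 4.4.** *Fix $(P_s,P_t)$ with margin $\kappa>0$, and let $\hat\pi$ be any minimizer for $(A_s,A_t)$. For each $x>0$, with probability at least $1-2e^{-x}$,*
$$\mathrm{KL}(\hat\pi\mid\pi^*)\le\Big(\frac{2(1+\kappa)}{\kappa^2}+\frac x2\Big)\Big(\frac1{n_s}+\frac1{n_t}\Big).$$
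*The same bound with $x=0$ holds in expectation. If $\epsilon\le1$ and $n_s,n_t$ are even, then*
$$\frac12\tanh\Big(\frac1{32\epsilon\sqrt{n_t}}\Big)\le\inf_{\tilde\pi}\ \sup_{\kappa(P_s,P_t)\ge\epsilon/2}\mathbb E\|\tilde\pi-\pi^*\|_1\le\min\Big\{2,\frac8{\epsilon\sqrt{n_t}}\Big\}.$$
*The infimum is over all estimators based on $(A_s,A_t)$, and $\hat\pi$ attains the upper bound.*

**Remark.** For piecewise Lipschitz graphons, neighborhood smoothing [18] combined with Theorem 4.1(b) gives a KL error of order $\sqrt{\log n_t/n_t}$. For Lipschitz graphons, a rate-optimal estimator [10] gives $\log n_t/n_t$. Theorem 4.4 gives $1/n_t$ with no smoothing and no smoothness. This is compatible with the benefit of smoothing reported in [1], where $\epsilon\sqrt{n_t}$ is well below one.

## 5 Conclusion and Future Work

EGW alignment is Hölder stable at every regularization level and generically Lipschitz stable, with constants that do not grow with the sampled networks. Three limitations remain. First, the constants in Theorem 4.1(a) are not explicit, and part (d) gives no quantitative lower bound on a typical margin. Second, the results concern global minimizers, which a local solver may fail to find. Third, the rates are designed for dense graphs, and sparse graphs would need bounds that account for the edge variances.

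# Appendix

## A Notation Table

| Notation | Description |
|---|---|
| $K,F$ and $\hat K,\hat F$ | Operator and objective for $f$ and for $\hat f$ |
| $F^*$ | Minimum of $F$ over $\Pi$ |
| $M$ | $e^{2/\epsilon}$ |
| $L^p_0$ | Functions in $L^p([0,1]^2)$ with zero marginals |
| $\rightharpoonup$ | Weak convergence in $L^1$ |

## B Proof of Theorem 4.1

We use three standard results.

- **Entropic transport** [14]. For bounded measurable $h$, the functional $H(\sigma)-\langle h,\sigma\rangle$ has a unique minimizer on $\Pi$. It is the only element of $\Pi$ of the form $e^{h+a\oplus b}$, and $a,b$ are bounded.
- **Łojasiewicz inequality** [2]. Let $\varphi$ be real analytic on an open subset of $\mathbb R^d$, with nonempty zero set $Z$. On each compact subset, $|\varphi|\ge c\,\mathrm{dist}(\cdot,Z)^p$ for some $c>0$ and $p\ge2$.
- **Alexandrov's theorem** [9]. A concave function on an open ball of $\mathbb R^d$ has a second-order Taylor expansion at almost every point.

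### B.1 Two lemmas

**Lemma B.1.** *If $u_N\rightharpoonup u$ and $\Delta(f,f_N)\to0$, then $\langle u_N,K_{f_N}u_N\rangle\to\langle u,Ku\rangle$.*

*Proof.* By the Dunford–Pettis theorem, $(u_N)$ is uniformly integrable. Also $Ku_N\to Ku$ pointwise and boundedly. Egorov's theorem gives $\langle u_N,K(u_N-u)\rangle\to0$, and hence $\langle u_N,Ku_N\rangle\to\langle u,Ku\rangle$. The kernel of $K_{f_N}-K$ is bounded by one, so
$$|\langle u_N,(K_{f_N}-K)u_N\rangle|\le L^2\Delta(f,f_N)+2\|u_N\|_1\,\|u_N1_{|u_N|>L}\|_1.$$
Let $N\to\infty$ and then $L\to\infty$. ∎

**Lemma B.2.** *The set $S(f)$ is nonempty. Every $\rho\in S(f)$ satisfies*
$$\epsilon\log\rho=2K\rho+a\oplus b\quad\text{with $a,b$ bounded}, \tag{5}$$
$$M^{-1}\le\rho\le M. \tag{6}$$
*For $\rho\in S(f)$, $\hat\rho\in S(\hat f)$ and $\sigma\in\Pi$,*
$$F(\hat\rho)-F^*\le\langle\hat\rho-\rho,(\hat K-K)(\hat\rho+\rho)\rangle\le2\sqrt M\,\Delta\,\|\hat\rho-\rho\|_2, \tag{7}$$
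$$F(\sigma)-F^*=\epsilon\,\mathrm{KL}(\sigma\mid\rho)-\langle\sigma-\rho,K(\sigma-\rho)\rangle. \tag{8}$$

*Proof.* The quadratic term is bounded on $\Pi$, and the sublevel sets of $H$ are weakly compact in $L^1$. Lemma B.1 therefore gives existence.

By convexity of $H$,
$$0\le F(\rho+t(\sigma-\rho))-F(\rho)\le t\big[\epsilon H(\sigma)-\epsilon H(\rho)-2\langle\sigma-\rho,K\rho\rangle\big]+O(t^2).$$
So $\rho$ minimizes $\epsilon H-2\langle\cdot,K\rho\rangle$, which gives (5). Substituting (5) into $H(\sigma)-H(\rho)=\mathrm{KL}(\sigma\mid\rho)+\langle\sigma-\rho,\log\rho\rangle$ gives (8).

Again by (5),
$$\log\frac{\rho(x,y)\rho(x',y')}{\rho(x,y')\rho(x',y)}=\frac2\epsilon\int\big(f_s(x,v)-f_s(x',v)\big)\big(f_t(y,w)-f_t(y',w)\big)\rho(v,w)\,dv\,dw.$$
The ratio on the left therefore lies in $[M^{-1},M]$. Multiplying by its denominator and integrating over $(x',y')$ gives (6).

The first inequality in (7) is a rearrangement of $\hat F(\hat\rho)\le\hat F(\rho)$. The second uses $\|\rho\|_2^2,\|\hat\rho\|_2^2\le M$. ∎

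### B.2 Proof of part (a)

**Step 1: reduction to finitely many variables.** Put $c=\epsilon/(8M)$. The operator $K$ is compact and self-adjoint, with norm at most one. Let $\lambda_1,\dots,\lambda_d$ be its eigenvalues exceeding $c$, with orthonormal eigenfunctions $e_j$. These are bounded, since $e_j=Ke_j/\lambda_j$. Define
$$\Psi\rho=\big(\sqrt{\lambda_j}\langle e_j,\rho\rangle\big)_{j\le d},\qquad K_0=K-\Psi^*\Psi.$$
Then $\|\Psi\|\le1$, $K_0\preceq cI$, and $K_0$ has a bounded kernel.

On the closed convex set $\mathcal D=\{\rho\in\Pi:\rho\le2M\}\subset L^2$, consider
$$J(z,\rho)=F(\rho)+|z-\Psi\rho|^2=\epsilon H(\rho)-\langle\rho,K_0\rho\rangle-2z\cdot\Psi\rho+|z|^2,\qquad z\in\mathbb R^d.$$
The function $\epsilon H-2c\|\cdot\|_2^2$ is convex on $\mathcal D$, and hence so is $J(z,\cdot)-c\|\cdot\|_2^2$. Thus $J(z,\cdot)$ has a unique minimizer $\rho_z\in\mathcal D$. With $\Phi(z)=J(z,\rho_z)$, we have
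$$J(z,\rho)\ge\Phi(z)+c\|\rho-\rho_z\|_2^2\qquad(\rho\in\mathcal D). \tag{9}$$
Adding (9) at $(z,\rho_{z'})$ and at $(z',\rho_z)$ gives $\|\rho_z-\rho_{z'}\|_2\le|z-z'|/c$.

The function $\Phi$ is continuous and at least $F^*$. Equality holds exactly when $\rho_z\in S(f)$ and $z=\Psi\rho_z$. So $Z=\{\Phi=F^*\}=\Psi S(f)$ is compact, and so is $S(f)=\{\rho_z:z\in Z\}$.

**Step 2: $\Phi$ is analytic near $Z$.** Fix $z^*\in Z$ and put $\rho^*=\rho_{z^*}$. Let $\mathsf Cg=g-\int g\,dx-\int g\,dy+\iint g$. This is the orthogonal projection onto $L_0^2$, and it is bounded on $L^\infty$. By (6), the map
$$\Gamma(z,u)=\mathsf C\big[\epsilon\log(\rho^*+u)-2K_0(\rho^*+u)-2\Psi^*z\big]$$
is analytic from a neighborhood of $(z^*,0)$ in $\mathbb R^d\times L_0^\infty$ to $L_0^\infty$. By (5), it vanishes at $(z^*,0)$.

Its derivative in $u$ there is $u\mapsto\mathsf C[\epsilon u/\rho^*-2K_0u]$. This operator is coercive on $L_0^2$, since $\epsilon/M-2c>0$. Each $g\in L_0^\infty$ thus has a unique preimage $u\in L^2_0$, which satisfies
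$$\epsilon u=\rho^*\,(g+2K_0u+a\oplus b)\quad\text{for some }a,b\in L^2.$$
Integrating over $y$ gives $a(x)=-\int\rho^*(g+2K_0u+b)\,dy$, which is bounded. Likewise $b$ is bounded, and hence so is $u$. The derivative is therefore an isomorphism of $L_0^\infty$.

The analytic implicit function theorem gives an analytic map $z\mapsto u(z)\in L^\infty_0$ with $u(z^*)=0$ and $\Gamma(z,u(z))=0$. For $z$ near $z^*$, the density $\rho^*+u(z)$ lies in $\mathcal D$, is bounded away from zero, and is stationary for the convex function $J(z,\cdot)$. It therefore equals $\rho_z$, and $\Phi$ is analytic near $z^*$.

**Step 3: growth of $F$.** Apply the Łojasiewicz inequality on a compact neighborhood of $Z$, and use continuity and positivity of $\Phi-F^*$ outside it. This gives $c'>0$ and $p\ge2$ with
$$\Phi(z)-F^*\ge c'\,\mathrm{dist}(z,Z)^p\qquad\text{for }|z|\le\sqrt{2M}.$$
(If $d=0$ this is trivial.) For $\rho\in\mathcal D$, put $z=\Psi\rho$ and $E=F(\rho)-F^*=J(z,\rho)-F^*$. By (9),
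$$\mathrm{dist}_{L^2}(\rho,S(f))\le\|\rho-\rho_z\|_2+\frac{\mathrm{dist}(z,Z)}c\le\Big(\frac Ec\Big)^{1/2}+\frac1c\Big(\frac E{c'}\Big)^{1/p}\le C'E^{1/p},$$
where the last step uses that $E$ is bounded on $\mathcal D$.

Take $\rho=\hat\rho$, which lies in $\mathcal D$ by (6), and let $\rho^*$ be a nearest point of $S(f)$. Then (7) gives $\|\hat\rho-\rho^*\|_2^{p}\le2C'^p\sqrt M\,\Delta\,\|\hat\rho-\rho^*\|_2$. This proves (a) with $\theta=1/(p-1)$. ∎

### B.3 Proof of part (b)

We use the classical growth argument [3, Proposition 4.32], as [1] does. Let $\gamma=\hat\rho-\rho^*$ and $D=\mathrm{KL}(\hat\rho\mid\rho^*)$. Both densities are at most $M$, so $D\ge\|\gamma\|_2^2/(2M)$. By (7), $\kappa D\le2\sqrt M\Delta\|\gamma\|_2$. Together these give the first bound.

For the second, put $g_a(x)=\int|\hat f_a-f_a|(x,x')\,dx'$ for $a\in\{s,t\}$. Every $\sigma\in\Pi$ satisfies $|(\hat K-K)\sigma|\le g_s\oplus g_t$. Pinsker's inequality for each fixed $x$ gives $\int\|\gamma(x,\cdot)\|_1^2\,dx\le2D$, and similarly in $y$. Hence (7) and the Cauchy–Schwarz inequality give
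$$\kappa D\le2\int|\gamma|\,(g_s\oplus g_t)\le2\sqrt{2D}\,(\|g_s\|_2+\|g_t\|_2).$$
Finally, $\|g_a\|_2\le\|\hat f_a-f_a\|_2$. ∎

### B.4 Proof of part (c)

By (8), the margin is the largest $\kappa\in[0,\epsilon]$ with
$$\langle\gamma,K\gamma\rangle\le(\epsilon-\kappa)\,\mathrm{KL}(\rho^*+\gamma\mid\rho^*)\qquad\text{whenever }\rho^*+\gamma\in\Pi. \tag{10}$$
Since $\gamma$ has zero marginals, the left side is unchanged when $1/2$ is subtracted from both graphons. It is therefore at most $\frac14\|\gamma\|_1^2\le\frac12\mathrm{KL}(\rho^*+\gamma\mid\rho^*)$. Thus $\kappa(f)\ge\epsilon-1/2$.

Take $\gamma=tu$ in (10) with $u\in L_0^\infty$, and let $t\to0$. Since $L_0^\infty$ is dense in $L_0^2$,
$$2\langle u,Ku\rangle\le(\epsilon-\kappa(f))\int u^2/\rho^*\qquad(u\in L_0^2). \tag{11}$$
So a regular pair has a unique, nondegenerate minimizer. The remaining claims follow from a compactness lemma.

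**Lemma B.3.** *Let $\Delta(f,f_N)\to0$, and let $\rho_N\in S(f_N)$ converge in $L^2$ to $\rho^*\in S(f)$. Suppose $\gamma_N\ne0$, $\rho_N+\gamma_N\in\Pi$, and*
$$\langle\gamma_N,K_{f_N}\gamma_N\rangle\ge\lambda_N\,\mathrm{KL}(\rho_N+\gamma_N\mid\rho_N),\qquad\lambda_N\to\lambda>0.$$
*Then at least one of the following holds:*

*(i) some $\gamma\ne0$ has $\rho^*+\gamma\in\Pi$ and $\langle\gamma,K\gamma\rangle\ge\lambda\,\mathrm{KL}(\rho^*+\gamma\mid\rho^*)$;*

*(ii) some nonzero $u\in L_0^2$ has $2\langle u,Ku\rangle\ge\lambda\int u^2/\rho^*$.*

*Proof.* Put $t_N=\mathrm{KL}(\rho_N+\gamma_N\mid\rho_N)^{1/2}$ and $u_N=\gamma_N/t_N$. Since $\lambda_Nt_N^2\le\|\gamma_N\|_1^2\le4$, we may assume $t_N\to t\in[0,\infty)$.

Let $\psi(x)=e^x-1-x$. The pointwise inequality $x\sigma\le\sigma\log(\sigma/\rho)-\sigma+\rho e^x$ gives, for bounded $\varphi$,
$$\int\varphi u_N\le1+t_N^{-2}\int\psi(t_N\varphi)\rho_N. \tag{12}$$
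Choosing $\varphi=L\,\mathrm{sgn}(u_N)1_A$ and using (6) gives $\int_A|u_N|\le1/L+C_L|A|$, uniformly in $N$. So $(u_N)$ is uniformly integrable, and $u_N\rightharpoonup u\in L_0^1$ along a subsequence. By Lemma B.1, $\langle u,Ku\rangle\ge\lambda$. In particular $u\ne0$.

Suppose $t>0$. Then $\sigma=\rho^*+tu$ is a density with uniform marginals. Passing to the limit in (12) and rescaling $\varphi$ gives $\int\varphi(\sigma-\rho^*)-\int\psi(\varphi)\rho^*\le t^2$ for all bounded $\varphi$. Truncations of $\log(\sigma/\rho^*)$ yield $\mathrm{KL}(\sigma\mid\rho^*)\le t^2$. So (i) holds with $\gamma=tu$.

Suppose $t=0$. The limit of (12) is $\int\varphi u-\frac12\int\varphi^2\rho^*\le1$. Truncations of $u/\rho^*$ yield $\int u^2/\rho^*\le2$. So (ii) holds. ∎

Suppose now that $\kappa(f)=0$. Then the lemma applies with $f_N=f$, $\rho_N=\rho^*$ and $\lambda=\epsilon$. Alternative (i) gives a second minimizer by (8), and (ii) says that $\rho^*$ is degenerate. This completes the characterization.

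For semicontinuity, suppose $f_N\to f$ in cut norm and $\kappa(f_N)<\kappa'<\kappa(f)$ for all $N$. By (3) and part (b), any $\rho_N\in S(f_N)$ converge to $\rho^*$ in $L^2$. The lemma applies with $\lambda_N=\epsilon-\kappa'>0$. Its two alternatives contradict (10) and (11), respectively. ∎

### B.5 Proof of part (d)

Openness in cut norm follows from (c). Since $\|\cdot\|_\square\le\|\cdot\|_1$, it remains to prove density in $L^1$.

**Step 1: adding a grid of node types.** Approximate $f_s$ and $f_t$ in $L^1$ by the step graphons of symmetric matrices $B\in(0,1)^{r\times r}$ and $Q\in(0,1)^{n\times n}$, with $n\ge2$. After slightly changing their diagonals, we may assume that $B$ is invertible and that the column means $d_1,\dots,d_n$ of $Q$ are distinct. Let $\nu$ be the uniform probability vector on $[n]$, and put
$$h=\frac1{2nr},\qquad G=\{0,h,\dots,(2n-1)h\}^r.$$
Let $\phi_1,\dots,\phi_m$ list the $r$ standard basis vectors of $\mathbb R^r$, followed by the points of $G$. Each $\phi_i$ is nonnegative with coordinate sum at most one, so $P_{ik}=\phi_i^\top B\phi_k\in[0,1]$.

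For a positive probability vector $\mu$ on $[m]$, let $f_\mu$ be the step graphon with values $P_{ik}$ on consecutive intervals of lengths $\mu_i$. As $\mu\to(1/r,\dots,1/r,0,\dots,0)$, it converges in $L^1$ to the step graphon of $B$. It thus suffices to show that $(f_\mu,Q)$ is regular for almost every $\mu$ in the relatively open set
$$\Omega=\Big\{\mu>0:\ \sum_i\mu_i=1,\ \ \sum_{i>r}\mu_i<\tfrac12\min_{j\ne l}|d_j-d_l|\Big\}.$$

The minimizers for $(f_\mu,Q)$ correspond to the minimizers of
$$\Theta(\pi)=\epsilon\sum_{ij}\pi_{ij}\log\pi_{ij}-\langle\pi,P\pi Q\rangle$$
over coupling matrices of $(\mu,\nu)$. The function $\Theta$ does not depend on $\mu$. By (5), each minimizer has the form
$$\pi_{ij}=\exp(\alpha_i+\beta_j+\phi_i\cdot w_j),\qquad w_j=\frac2\epsilon B\sum_{k,l}\phi_k\pi_{kl}Q_{lj}.$$
Since $d_j=\sum_{k,l}\pi_{kl}Q_{lj}$, we have $|\frac\epsilon2\mathbf 1^\top B^{-1}w_j-d_j|\le\sum_{k>r}\mu_k$. Consequently, if $\pi,\pi'$ are minimizers for the same $\mu\in\Omega$, possibly equal, then
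$$w_j\ne w_l'\qquad\text{for }j\ne l. \tag{13}$$

Put $z_j=\exp(hw_j)$, coordinatewise. Then $e^{\phi\cdot w_j}=z_j^{\phi/h}$ for $\phi\in G$. The monomials $z^{\phi/h}$ with $\phi\in G$ include all monomials of degree at most $2n-1$.

**Step 2: the value function.** Let $V(\mu)$ be the minimum of $\Theta$, and let $\pi$ attain it. If $v$ is a small matrix with zero column sums and row sums $s=v\mathbf 1$, then
$$V(\mu+s)\le\Theta(\pi+v)=V(\mu)+\epsilon\,\alpha\cdot s+\tfrac12\Theta''(\pi)[v,v]+O(|v|^3). \tag{14}$$
By (6), $\pi_{ij}\ge\mu_i\nu_j/M$. Taking $v=s\nu^\top$ therefore gives $V(\mu+s)\le V(\mu)+\epsilon\,\alpha\cdot s+C|s|^2$, uniformly for $\mu$ and $\mu+s$ in a small ball of $\Omega$. So $V-C|\cdot|^2$ has a touching affine majorant at each point of the ball, and is concave there.

By Alexandrov's theorem, almost every $\mu\in\Omega$ admits an expansion
$$V(\mu+s)=V(\mu)+g\cdot s+\tfrac12s^\top As+o(|s|^2)\qquad(\mathbf 1^\top s=0).$$
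Fix such a $\mu$. Comparison with (14) shows that every minimizer satisfies
$$\epsilon\alpha-g\in\mathbb R\mathbf 1,\qquad \Theta''(\pi)[v,v]\ge(v\mathbf 1)^\top A(v\mathbf 1)\quad\text{whenever }\mathbf 1^\top v=0. \tag{15}$$

**Step 3: uniqueness.** We use the interpolation argument behind Prony's method. Let $\pi,\pi'$ be minimizers. By (15), after moving a constant into $\beta'$, we have $\alpha=\alpha'$. Equality of their row sums on the grid rows then gives
$$\sum_je^{\beta_j}q(z_j)=\sum_je^{\beta'_j}q(z'_j)$$
for every polynomial $q$ of degree at most $2n-1$.

At most $2n$ distinct points occur here. For each of them, some product of at most $2n-1$ affine functions is nonzero at that point and vanishes at the others. Hence $\sum_je^{\beta_j}\delta_{z_j}=\sum_je^{\beta_j'}\delta_{z_j'}$. By (13), $z_j=z_j'$ and $\beta_j=\beta_j'$ for every $j$. So $\pi=\pi'$.

**Step 4: nondegeneracy.** Let $u$ be a matrix with zero row and column sums. By (15), $\Theta''(\pi)[u,u]\ge0$. Suppose equality holds. Applying (15) to $v+\lambda u$ for all real $\lambda$ shows that $\Theta''(\pi)[u,v]=0$ for every $v$ with zero column sums. So $\epsilon u_{ij}/\pi_{ij}-2(PuQ)_{ij}$ depends only on $j$, and
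$$u_{ij}=\pi_{ij}\,(b_j+\phi_i\cdot\dot w_j)\qquad\text{for some }b_j\in\mathbb R,\ \dot w_j\in\mathbb R^r.$$
Let $\dot z_j$ be the coordinatewise product $hz_j\dot w_j$. The grid rows of $u$ sum to zero, so
$$\sum_je^{\beta_j}\big(b_j\,q(z_j)+\dot z_j\cdot\nabla q(z_j)\big)=0\qquad\text{whenever }\deg q\le2n-1.$$

Take $q(z)=\ell(z)\prod_{l\ne j}|z-z_l|^2$ with $\ell$ affine. Only the $j$-th term survives. The points $z_l$ are distinct by (13), so $q(z_j)$ and $\nabla q(z_j)$ can be prescribed freely. Hence $b_j=0$ and $\dot z_j=0$ for all $j$, and $u=0$.

This proves the nondegeneracy inequality for nonzero block-constant functions in $L_0^2$. For general nonzero $u\in L_0^2$, block averaging preserves $\langle u,Ku\rangle$ and does not increase $\int u^2/\rho^*$. This settles the case of a nonzero average. If the average is zero, then $\langle u,Ku\rangle=0$ and the inequality is immediate. By (c), the pair $(f_\mu,Q)$ is regular. ∎

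## C Proof of Corollary 4.2

**(a)** Since $\|P_s\otimes P_t\|_{\rm op}\le n_sn_t$, we have $\Delta\le\mathsf{err}$. The bound follows from Theorem 4.1(b) and (4).

By the sampling lemma [12, Lemma 10.16], suitable measure-preserving rearrangements of the step graphons of $P_s,P_t$ converge in probability to $f_s,f_t$ in cut norm. The diagonal blocks have area at most $1/n_t$ and do not affect this. The margin is invariant under these rearrangements and is lower semicontinuous, which gives the second claim.

**(b)** By (4), condition (1) reads $C_1\|K\|_{\rm op}\|\rho^*\|_\infty\le\epsilon$. Hence $\langle u,Ku\rangle\le(\epsilon/C_1)\int u^2/\rho^*$, and $\rho^*$ is nondegenerate. Theorem 4.1(c) gives $\kappa>0$.

Let $\delta$ be the sum of the two entrywise errors, and let $\gamma=\hat\rho-\rho^*$. Theorem 4.1(b) gives $\|\gamma\|_1\le4M^{3/2}\delta/\kappa$. By (5), the ratio $q=\hat\rho/\rho^*$ equals $e^{h+a\oplus b}$, where
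$$h=\frac2\epsilon(\hat K\hat\rho-K\rho^*),\qquad\|h\|_\infty\le\frac2\epsilon(\delta+\|\gamma\|_1).$$
Thus $q(x,y)q(x',y')\le e^{4\|h\|_\infty}q(x,y')q(x',y)$. Multiply by $\rho^*(x,y')\rho^*(x',y)$ and integrate over $(x',y')$. Using (6), we get
$$q(x,y)\,(1-M^3\|\gamma\|_1)\le e^{4\|h\|_\infty}.$$
For $\delta\le\delta_0(\epsilon,\kappa,C_1)$, it follows that $q\le L:=2C_1/(C_1+2)$, a number in $(1,2)$. Therefore
$$\frac{C_1}L\|K\|_{\rm op}\|\gamma\|_2^2\le\frac{\epsilon\|\gamma\|_2^2}{L\|\rho^*\|_\infty}\le\epsilon\langle\gamma,\log q\rangle=2\langle\gamma,K\gamma\rangle+2\langle\gamma,(\hat K-K)\hat\rho\rangle.$$
The right side is at most $2\|K\|_{\rm op}\|\gamma\|_2^2+4\Delta\|\rho^*\|_2\|\gamma\|_2$. Since $C_1/L-2=(C_1-2)/2$ and $\Delta/\|K\|_{\rm op}=\mathsf{err}$, the claim follows from (4). ∎

## D Proof of Theorem 4.3

### D.1 Proof of part (a)

Choose $k$ with $(k-1)/\log k>\max\{C_1,4\}$, and put $P=\frac12I_k$. Repeating each node equally often gives block models of any larger size with the same step graphon. Let $\pi^0$ be the constant coupling, and for $\pi\ne\pi^0$ define
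$$R(\pi)=\frac{\|\pi-\pi^0\|_F^2}{4\,\mathrm{KL}(\pi\mid\pi^0)}.$$
This function is continuous and tends to $1/(2k^2)$ as $\pi\to\pi^0$. So $\epsilon_0=\sup R$ is finite, and
$$\epsilon_0\ge R(I_k/k)=\frac{k-1}{4k^2\log k}>\frac{\max\{C_1,4\}}{4k^2}.$$

Since $F(\pi)-F(\pi^0)=(\epsilon-R(\pi))\,\mathrm{KL}(\pi\mid\pi^0)$, the unique oracle minimizer is $\pi^0$. It satisfies (1), because $\|\pi^0\|_\infty=k^{-2}$ and $\|P\otimes P\|_{\rm op}=1/4$.

On the other hand, $\hat F(\pi)-\hat F(\pi^0)=(\epsilon-(1+2\eta)R(\pi))\,\mathrm{KL}(\pi\mid\pi^0)$ takes negative values. Every $\hat\pi$ therefore satisfies
$$R(\hat\pi)>\frac{\epsilon}{1+2\eta}>\frac{\epsilon_0}2>\frac1{2k^2}.$$
This excludes a neighborhood of $\pi^0$ that does not depend on $\eta$. ∎

### D.2 Proof of parts (b) and (c)

**Lemma D.1.** *Let $\xi,\zeta$ be mean-zero step functions on $[0,1]$ with $|\xi|\le1$. Put*
$$r(\rho)=\int\xi(x)\zeta(y)\rho(x,y),\qquad\Lambda(a)=\max_{\rho\in\Pi}\{a\,r(\rho)-H(\rho)\}.$$
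*Suppose that, for some $v>0$ and $k\ge2$, we have $\Lambda(a)<va^2/2$ for all $a\neq0$ and $\Lambda(a)=va^2/2+O(a^{2k})$ near zero. Then for each $\epsilon<v/(2\|\zeta\|_\infty^2)$ there is a pair of step graphons with a unique minimizer for which no exponent $\theta>1/(2k-2)$ is valid.*

*Proof.* For small $\eta\ge0$, consider the graphons
$$f_s^\eta(x,x')=\frac12+(1+\eta)\frac{\epsilon\|\zeta\|_\infty^2}{v}\xi(x)\xi(x'),\qquad f_t(y,y')=\frac12+\frac{\zeta(y)\zeta(y')}{2\|\zeta\|_\infty^2}.$$
Their objective is $\epsilon G_\eta-1/4$, where $G_\eta=H-(1+\eta)r^2/(2v)$. Taking $a=r(\rho)/v$ in the definition of $\Lambda$ shows that $G_0(\rho)>0$ when $r(\rho)\ne0$. When $r(\rho)=0$, we have $G_0(\rho)=H(\rho)$. So $G_0\ge0$, with equality only at $\rho=1$.

For $\eta\in(0,1]$ and small $a$,
$$\min G_\eta\le\frac{va^2}{2(1+\eta)}-\Lambda(a)\le-\frac{v\eta a^2}4+Ca^{2k}.$$
Choosing $a$ to be a small multiple of $\eta^{1/(2k-2)}$ gives $\min G_\eta\le-c\,\eta^{1+1/(k-1)}$. Since $G_\eta\ge-\eta r^2/(2v)$, every minimizer $\hat\rho$ of $G_\eta$ satisfies
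$$\|\zeta\|_\infty\|\hat\rho-1\|_2\ge|r(\hat\rho)|\ge c'\eta^{1/(2k-2)}.$$
The perturbation has $\Delta\le\eta$, and the lemma follows. ∎

For part (b), let $\xi=\zeta$ take the values $\pm1$ on the two halves of $[0,1]$. The maximizer defining $\Lambda$ is $e^{a\xi\zeta}/\cosh a$, so $\Lambda(a)=\log\cosh a$. The lemma applies with $v=1$ and $k=2$.

Part (c) needs a different choice of $\xi$ and $\zeta$.

**Step 1: the laws.** The $N$-point Gauss quadrature rule for the standard normal law is a symmetric probability measure with $N$ atoms. For a polynomial or exponential $g$, the normal integral minus the quadrature equals $N!\,g^{(2N)}(z)/(2N)!$ for some real $z$.

Let $\nu_0$ be the average of the rules with $N=k$ and $N=2k$. Then $\log\int e^{az}d\nu_0<a^2/2$ for $a\ne0$. The cumulants of $\nu_0$ agree with the normal ones through order $2k-1$, and its cumulant of order $2k$ is negative.

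Vary the masses of the $k$ symmetric pairs of atoms of the second rule. The Vandermonde matrix of their squared positions is invertible. We thus obtain symmetric probability measures $\nu_\vartheta$, affine in small $\vartheta\in\mathbb R^{k-1}$, whose moments of orders $2,4,\dots,2k-2$ differ from those of $\nu_0$ by $\vartheta$.

Let $\zeta$ have law $\nu_\vartheta$. Let $\xi$ equal $1$ and $-1$ on sets of measure $p/2$ each, and $0$ elsewhere.

**Step 2: computing $\Lambda$.** For $(a,p,\vartheta)$ near zero, the implicit function theorem gives an analytic solution $q$ near $1$, even in $a$, of
$$\int\frac{q\cosh(az)}{D(z)}\,d\nu_\vartheta(z)=1,\qquad D(z)=1-p+pq\cosh(az).$$
This equation also implies $\int D^{-1}d\nu_\vartheta=1$. For $p>0$, the density $q^{|\xi(x)|}e^{a\xi(x)\zeta(y)}/D(\zeta(y))$ therefore has uniform marginals. By its form, it is the maximizer defining $\Lambda(a)$. Its value of $r$ is a subgradient of $\Lambda$ that is continuous in $a$. Hence
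$$\Lambda'(a)=p\,g(a,p,\vartheta),\qquad g(a,p,\vartheta)=\int\frac{qz\sinh(az)}{D(z)}\,d\nu_\vartheta(z).$$

**Step 3: tuning the moments.** The function $g$ is analytic and odd in $a$, and $g(a,0,\vartheta)=\partial_a\log\int e^{az}d\nu_\vartheta$. At $p=0$, its coefficients of $a,a^3,\dots,a^{2k-3}$ are positive multiples of the even cumulants. Their Jacobian in $\vartheta$ is therefore triangular and invertible.

The implicit function theorem gives an analytic $\vartheta(p)$ with $\vartheta(0)=0$ and
$$g(a,p,\vartheta(p))=a-a^{2k-1}T(a,p),$$
where $T$ is analytic and $T(0,0)>0$. So there is $a_0>0$ such that, for all small $p>0$,
$$0<pa^2/2-\Lambda(a)\le Ca^{2k}\qquad\text{for }0<|a|\le a_0.$$

For the remaining $a$, dropping the constraint on the second marginal gives $\Lambda(a)\le p\log\int e^{az}d\nu_{\vartheta(p)}$. This is less than $pa^2/2$ when $|a|>2\|\zeta\|_\infty$. By compactness, it is also less than $pa^2/2$ on $a_0\le|a|\le2\|\zeta\|_\infty$ once $p$ is small. Fix such a $p$ and apply Lemma D.1 with $v=p$. ∎

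## E Proof of Theorem 4.4

**Upper bound.** We use a PAC-Bayes change of measure [5], with the oracle alignment as the prior. Write $\mathcal E(C,D;\pi)=\sum_{ijkl}C_{ik}D_{jl}\pi_{ij}\pi_{kl}$. The definition of the margin and the optimality of $\hat\pi$ give
$$\kappa\,\mathrm{KL}(\hat\pi\mid\pi^*)\le T_s(\hat\pi)+T_t(\hat\pi), \tag{16}$$
where
$$T_s(\pi)=\mathcal E(A_s-P_s,A_t;\pi)-\mathcal E(A_s-P_s,A_t;\pi^*),$$
$$T_t(\pi)=\mathcal E(P_s,A_t-P_t;\pi)-\mathcal E(P_s,A_t-P_t;\pi^*).$$

Condition on $A_t$. For a coupling $\pi$, let $Q_\pi$ be the law of a random map $\tau:[n_s]\to[n_t]$ with independent coordinates and $Q_\pi(\tau_i=j)=n_s\pi_{ij}$. Then $\mathrm{KL}(Q_\pi\mid Q_{\pi^*})=n_s\mathrm{KL}(\pi\mid\pi^*)$. Define
$$Z(\tau)=\frac2{n_s^2}\sum_{i<k}(A_s-P_s)_{ik}\big(A_{t,\tau_i\tau_k}-\mathbb E_{\tau'\sim Q_{\pi^*}}A_{t,\tau'_i\tau'_k}\big).$$
The terms with $i=k$ contribute at most $1/n_s$ to $T_s$. Hence $T_s(\pi)\le\mathbb E_{Q_\pi}Z+1/n_s$.

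For fixed $\tau$, the variable $Z(\tau)$ is a sum of at most $n_s^2/2$ independent centered terms, each with range at most $2/n_s^2$. With $\lambda=4n_s/\kappa$, Hoeffding's lemma gives $\mathbb Ee^{\lambda Z(\tau)}\le e^{4/\kappa^2}$. Since $\pi^*$ is deterministic, the variable
$$Y_s=\log\mathbb E_{Q_{\pi^*}}e^{\lambda Z}-4/\kappa^2$$
satisfies $\mathbb Ee^{Y_s}\le1$.

The Gibbs variational inequality gives $\lambda\mathbb E_{Q_\pi}Z\le n_s\mathrm{KL}(\pi\mid\pi^*)+4/\kappa^2+Y_s$ for all $\pi$ simultaneously. Thus
$$T_s(\pi)\le\frac\kappa4\mathrm{KL}(\pi\mid\pi^*)+\frac1{n_s}\Big(1+\frac1\kappa+\frac{\kappa Y_s}4\Big).$$
Exchanging the two networks, with $P_s$ in place of $A_t$, gives the same bound for $T_t$ with $n_t$ and a variable $Y_t$. Substituting both bounds into (16) yields
$$\mathrm{KL}(\hat\pi\mid\pi^*)\le\sum_{a\in\{s,t\}}\frac1{n_a}\Big(\frac{2(1+\kappa)}{\kappa^2}+\frac{Y_a}2\Big).$$

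Markov's inequality gives $\mathbb P(Y_a>x)\le e^{-x}$, and Jensen's inequality gives $\mathbb EY_a\le0$. This proves both KL bounds. If $\epsilon/2\le\kappa\le\epsilon\le1$, Pinsker's inequality then gives
$$\mathbb E\|\hat\pi-\pi^*\|_1\le\frac4{\kappa\sqrt{n_t}}\le\frac8{\epsilon\sqrt{n_t}}.$$
The bound $2$ holds for any two couplings.

**Lower bound.** We use Assouad's method. Fix $\xi\in\{\pm1\}^{n_s}$ with zero sum. For $\omega\in\{\pm1\}^{n_t/2}$, put $\zeta_{2j-1}=\omega_j$ and $\zeta_{2j}=-\omega_j$. Define
$$P_{s,ik}=\frac12+\frac{\xi_i+\xi_k}4,\qquad P_{t,jl}=\frac12+h(\zeta_j+\zeta_l),\qquad h=\frac1{16\sqrt{n_t}}.$$
On couplings, $\mathcal E(P_s,P_t;\pi)=\frac14+\frac h2\sum_{ij}\xi_i\zeta_j\pi_{ij}$ is affine. By (8) the margin is $\epsilon$, and the minimizer is
$$\pi^*_{ij}=\frac{e^{b\xi_i\zeta_j}}{n_sn_t\cosh b}=\frac{1+\xi_i\zeta_j\tanh b}{n_sn_t},\qquad b=\frac h{2\epsilon}.$$

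Flipping $\omega_j$ changes columns $2j-1$ and $2j$ of $\pi^*$ by a total of $4\tanh(b)/n_t$ in $\ell_1$ norm. It changes at most $2n_t$ edge probabilities, each by $2h$ and within $[3/8,5/8]$. The KL divergence between the two laws of the data is therefore at most $2n_t(2h)^2/(15/64)=2/15$, and their total variation distance is below $1/2$.

For any estimator, the expected loss on these two columns, averaged over the two hypotheses, is thus at least
$$\frac12\cdot\frac{4\tanh b}{n_t}\cdot\frac12=\frac{\tanh b}{n_t}.$$
Averaging over $\omega$ and summing over the $n_t/2$ pairs of columns gives the lower bound $\frac12\tanh b$. ∎
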